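# Hiding Group Sizes: Optimal Mechanisms and Lower Bounds for Attribute Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A data owner may wish to publish a statistic without revealing how many of her records belong to each sensitive group. Dataset attribute privacy, introduced by Zhang, Ohrimenko and Cummings, formalizes this requirement, and its standard mechanisms add noise that scales with $1/\epsilon$. In this work, we ask how the error of the *best* mechanism depends on $\epsilon$ when nothing is known about the data distribution. We answer this question, up to universal constants, for every weighted average of bounded group means, every set of secret histograms, and all $\epsilon,\delta\ge0$. The cost of $(\epsilon,\delta)$-privacy equals the cost of *perfect* privacy for the hardest $\lceil 1/(\epsilon+\delta)\rceil$ secrets, and it is given by an explicit norm whose exponents are determined by the group sizes. In particular, if each of $m$ groups has at least $D$ records, then $(\epsilon,0)$-privacy multiplies the optimal error by $\Theta\big(1+\min\{m,1/\epsilon\}^{1/(D+1)}/\sqrt{D+1}\big)$ in the worst case. The upper bound comes from a mechanism that samples from an unbiased estimate of a probability density. The lower bound comes from a direct-sum inequality for polynomial approximation.

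## 1 Introduction

The composition of a dataset can be confidential even when no single record is at risk. A hospital may be willing to report its mortality rate, standardized to a public reference population, but not how many patients it treats in each diagnostic group. A company may report customer satisfaction while concealing which of its markets is nearly empty. Zhang, Ohrimenko and Cummings [ZOC22] capture such requirements with *dataset attribute privacy*, which asks that the distribution of the output be nearly the same under all protected values of a function of a sensitive column.

In this paper, that function is the histogram of the column. Two approaches to protecting it are available. The owner can add noise, as in the Gaussian and Wasserstein Mechanisms [ZOC22, SWC17], whose error grows like $1/\epsilon$. Alternatively, she can *undersample* every group to the smallest size it has under any secret. This gives $\epsilon=0$, but it discards most of the data when each group is small under some secret. We ask whether either loss is necessary. In general neither is, and the correct power of $1/\epsilon$ depends on the number of records in the smallest groups.

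### 1.1 Our Contributions

**Problem formulation.** We consider $n$ i.i.d. records, each with a sensitive group label in $[m]$ and a value in $[0,1]$. The secrets form an arbitrary set $K$ of histograms, and privacy must hold for every distribution over records. The goal is to estimate a weighted average of the group means. We also treat the ordinary sample average.

**A characterization of the optimal error.** Theorem 1 determines the minimax error up to universal constants, with no asymptotics and no assumptions on $K$ or the weights. It has three consequences.

- Protecting all of $K$ at level $(\epsilon,\delta)$ is as costly as protecting its hardest $\lceil1/(\epsilon+\delta)\rceil$ elements at level $(0,0)$.
- If every group has at least $D$ records, the usual factor $1/\epsilon$ is replaced by $\epsilon^{-1/(D+1)}$, and this exponent is optimal.
- Perfect privacy costs only a constant factor, for every such $K$, once $D$ passes a threshold of $(2+o(1))\log m/\log\log m$.

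**Mechanism and lower bound.** Our Attribute-Private Taylor Mechanism specifies an output density that is a polynomial in the *unknown* group means. It estimates this density without bias and samples from the estimate. The main difficulty is to make the estimate nonnegative on every dataset. Conversely, the output probabilities of any mechanism are polynomials in the group means when the values are binary, with degrees bounded by the group sizes. We show that the approximation errors forced by these degree bounds add up across groups.

Our results concern the worst-case error of one real-valued release. The universal constants are large, and we have not optimized them.

### 1.2 Related work

Attribute privacy [ZOC22] instantiates the Pufferfish framework [KM14]. The closest setting to ours is Example 2 of [ZOC22], which applies the Wasserstein Mechanism [SWC17] to release the sum of one binary attribute while hiding the sum of another. Chen and Ohrimenko [CO23] give approximate Wasserstein and multivariate Gaussian mechanisms for global properties, and Pierquin et al. [PBTB24] treat general additive noise under a Rényi variant of the definition. These works give sufficient noise levels, and do not determine the optimal error over all mechanisms. Suri et al. [SLCE23] find empirically that resampling is an effective defense against distribution inference. Our results show that undersampling can lose a polynomial factor in accuracy.

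Lin et al. [LWSF24] prove privacy–distortion lower bounds for a different notion, based on the probability of guessing a summary statistic. Perfect privacy has been studied when the joint distribution of the data and the secret is known [RG21, SY24], whereas our mechanism must work for all distributions at once. Differentially private stratified estimation [LBG+24] protects stratum sizes against the change of a single record.

We borrow several techniques. Unbiased estimation of approximating polynomials, and lower bounds from measures that annihilate polynomials, are standard in functional estimation [LNS99, WY16]. Lou, Bresler and Pananjady [LBP24] transform one statistical model into another by applying a differential operator to a target density and then rejection sampling, and they give an application to differential privacy. Our mechanism has this form, with binomial sources whose sizes are secret. Our lower bound uses Riesz products, a classical tool of harmonic analysis [Zyg59].

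## 2 Preliminaries

**Pufferfish privacy.** A framework consists of a set of secrets $S$, a set of pairs $\mathcal Q\subseteq S\times S$, and a class $\Theta$ of distributions of the dataset $X$.

**Definition 1** ([KM14, ZOC22]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-Pufferfish private if, for every $\theta\in\Theta$, every pair $(s,s')\in\mathcal Q$ of secrets with positive probability under $\theta$, and every event $O$,
$$P(\mathcal M(X)\in O\mid s,\theta)\le e^{\epsilon}P(\mathcal M(X)\in O\mid s',\theta)+\delta .$$

The two conditional laws are then within total variation distance $1-e^{-\epsilon}+\delta\le\epsilon+\delta$.

**Smooth noise.** The following lemma is proved in Appendix A.

**Lemma 1.** *There is a smooth, positive, symmetric probability density $\rho$ on $\mathbb R$ with $\rho(z)=O(z^{-4})$ and $|\rho^{(j)}(z)|\le\rho(z)$ for all $j\ge0$ and all $z$.*

Let $\rho_b(z)=\rho(z/b)/b$, so that $|\rho_b^{(j)}|\le b^{-j}\rho_b$. For an entire function $H(x)=\sum_jh_jx^j$ with real coefficients, define
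$$\|H\|_t=\sum_j|h_j|t^j,\qquad H[\rho_b]=\sum_j(-1)^jh_j\rho_b^{(j)} .$$
For every real $y$,
$$|H[\rho_b]|\le\|H\|_{1/b}\,\rho_b,\qquad \int H[\rho_b]=H(0),\qquad (e^{yx}H)[\rho_b](z)=H[\rho_b](z-y).\tag{1}$$
The first two statements hold term by term. The third is Taylor's theorem, since the derivative bound makes the remainders vanish and all series converge absolutely. The norm $\|\cdot\|_t$ is submultiplicative, so
$$\Big\|\prod_aH_a-1\Big\|_t\le\exp\Big(\sum_a\|H_a-1\|_t\Big)-1.\tag{2}$$

We write $(T)_j=T(T-1)\cdots(T-j+1)$, use $\wedge$ for the coordinatewise minimum, and use $\asymp$ for equality up to universal constant factors.

## 3 Histogram Secrets and Optimal Error

**Data model.** The dataset $X$ contains $n$ i.i.d. records $(A,Y)\in[m]\times[0,1]$, where $A$ is sensitive. Its histogram $N=(N_1,\dots,N_m)$ counts the records in each group. Let $\mu_a=\mathbb E[Y\mid A=a]$, with $\mu_a=0$ if group $a$ has probability zero. The owner wishes to estimate
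$$\psi=\sum_{a=1}^m w_a\mu_a$$
for a public nonzero vector $w\ge0$. Negative weights reduce to this case by replacing $Y$ with $1-Y$ in the corresponding groups.

**Definition 2** (Dataset attribute privacy for histograms). Let $K$ be a nonempty set of histograms with total $n$. A mechanism is *$(\epsilon,\delta)$-dataset attribute private for $K$* if it satisfies Definition 1 with the following framework.

- Secrets: the events $s_k=\{N=k\}$ for $k\in K$.
- Secret pairs: all $(s_k,s_{k'})$ with $k,k'\in K$.
- Distributions: all i.i.d. distributions of the dataset.

This is Definition 3 of [ZOC22] with the histogram as the protected function. The *optimal error* is
$$R_{\epsilon,\delta}(K)=\inf_{\mathcal M}\ \sup_{\theta,k}\ \mathbb E\big[(\mathcal M(X)-\psi)^2\mid s_k,\theta\big]^{1/2}.$$
The infimum is over all such private mechanisms, and the supremum is over $\theta\in\Theta$ and $k\in K$ with $P(s_k\mid\theta)>0$. Note that $R_{0,1}(K)$ is the optimal error without privacy.

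**Measures of difficulty.** The optimal error is governed by two quantities. The first is the sampling error under the least favorable histogram,
$$V=\max_{k\in K}\Big(\sum_a\frac{w_a^2}{k_a+1}\Big)^{1/2}.$$
The second uses a variable-exponent, or Nakano, norm.

**Definition 3** ($L$-fold sensitivity). For $\sigma>0$ and $d\in\mathbb Z_{\ge0}^m$, let
$$c_a(j)=\Big(\frac{w_a}{(j+1)\sigma}\Big)^{j+1},\qquad \Phi_\sigma(d)=\sum_ac_a(d_a),$$
and let $\|w\|_{(d)}$ be the unique $\sigma$ with $\Phi_\sigma(d)=1$. The *$L$-fold sensitivity* is
$$\Lambda_L=\max_{k^1,\dots,k^L\in K}\|w\|_{(k^1\wedge\dots\wedge k^L)} .$$

If all entries of $d$ equal $D$, then $\|w\|_{(d)}$ is the $\ell_{D+1}$ norm of $w$ divided by $D+1$. Repetitions are allowed among the $k^l$, so $\Lambda_L$ is nondecreasing in $L$. It is constant for $L\ge m$, and we set $\Lambda_\infty=\Lambda_m$. For integers $j\ge1$,
$$\Phi_\sigma(d\wedge d')\le\Phi_\sigma(d)+\Phi_\sigma(d'),\qquad \Phi_{j\sigma}(d)\le\Phi_\sigma(d)/j,\qquad \Lambda_{jL}\le j\Lambda_L .\tag{3}$$
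The first two inequalities hold term by term, and together they imply the third.

**Theorem 1.** *For all $n,m,K,w$ and all $\epsilon,\delta\ge0$,*
$$R_{\epsilon,\delta}(K)\asymp V+\Lambda_L,\qquad\text{where } L=\Big\lceil\frac1{\epsilon+\delta}\Big\rceil,$$
*with $L=\infty$ when $\epsilon=\delta=0$.*

We prove the upper bound in Section 4 and the lower bound in Section 5. From now on $L$ has this value, and $1/\infty=0$.

## 4 The Taylor Mechanism for Dataset Attribute Privacy

Ideally, the owner would release a sample from $\rho_b(z-\psi)$, which does not depend on the histogram. By (1), this density is $\big(\prod_ae^{w_a\mu_ax}\big)[\rho_b]$. She does not know $\mu_a$, but with $k_a$ records she can estimate $\mu_a^j$ without bias for every $j\le k_a$. She can therefore estimate the density obtained by replacing each exponential with a Taylor polynomial of degree at most $k_a$.

The choice of degrees involves a tradeoff. Using degree $k_a$ leaks information about $k_a$, while always using the smallest degree over $K$ may require a large $b$. We use degree $\min\{k_a,d_a\}$ for a public vector $d$.

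**Definition 4.** A pair $(\sigma,d)$ is *admissible* if every $k\in K$ satisfies:

- **(A1)** $\sigma\ge V$, $\ \Phi_\sigma(d)\le1$ and $\Phi_\sigma(k)\le1$;
- **(A2)** $\sum_{a:\,k_a<d_a}c_a(k_a)\le4/L$.

### 4.1 Attribute-Private Taylor Mechanism

> **Algorithm 1:** Attribute-Private Taylor Mechanism, $\mathrm{APTM}(X,w,K,\sigma,d)$.
>
> **Input:** dataset $X$ with histogram $k$, weights $w$, secret set $K$, admissible pair $(\sigma,d)$.
>
> 1. If $k\notin K$, return $0$.
> 2. Independently replace each value $Y$ by a Bernoulli$(Y)$ bit. Let $T_a$ be the sum of the bits in group $a$.
> 3. Set $b=120\sigma$ and $r=k\wedge d$. For each $a$, set $\displaystyle U_a(x)=\sum_{j=0}^{r_a}\frac{(T_a)_j}{(k_a)_j}\frac{x^j}{j!}$.
> 4. Return a sample from $q=\big(\prod_aU_a(w_ax)\big)[\rho_b]$.

**Theorem 2.** *The function $q$ in Algorithm 1 is always a probability density, and the mechanism is $(\epsilon,\delta)$-dataset attribute private for $K$.*

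The proof factors a shift out of each polynomial and shows that the remaining factor is close to $1$. Then (1) turns closeness of power series into pointwise multiplicative closeness of densities. The next lemma gives the estimates for one group. Write
$$\mathrm{tail}_r(t)=\sum_{j>r}\frac{(2t)^j}{j!}.$$

**Lemma 2.**

*(a) For $\mu\in[0,1]$, let $E_{\mu,r}(x)=e^{-\mu x}\sum_{j\le r}(\mu x)^j/j!$. For $r'\ge r$, both $\|E_{\mu,r'}-1\|_t$ and $\|E_{\mu,r'}-E_{\mu,r}\|_t$ are at most $\mathrm{tail}_r(t)$.*

*(b) For integers $0\le r,T\le k$, let $U(x)=\sum_{j\le r}\frac{(T)_j}{(k)_j}\frac{x^j}{j!}$ and $p=T/k$, with $p=0$ if $k=0$. If $64t^2\le k+1$, then*
$$\|e^{-px}U(x)-1\|_t\le\frac{32t^2}{k+1}+\mathrm{tail}_r(t).$$

*Proof.* If $|u_j|\le1$ for all $j$ and $y\in[0,1]$, then by the binomial theorem the coefficient of $x^j/j!$ in $e^{-yx}\sum_iu_ix^i/i!$ is at most $2^j$ in absolute value. Both differences in (a) have this form and have no terms of degree at most $r$. This proves (a).

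In (b), the case $k=0$ is trivial. For $k\ge1$, the same observation bounds the contribution of degrees above $r$ by $\mathrm{tail}_r(t)$. The coefficients of degree at most $r$ are unchanged if we extend the sum defining $U$ to $j\le k$, so we do this.

Let $u_j=(T)_j/(k)_j$ for $j\le k$, and $u_j=0$ for $j>k$. Then $(k-j)u_{j+1}=(T-j)u_j$ for all $j$, which is Kummer's equation $kU'-xU''=TU-xU'$. Substituting $U=e^{px}G$ gives
$$kG'-xG''=(2p-1)xG'-p(1-p)xG.$$
Writing $G=\sum_j g_jx^j/j!$, we obtain $g_0=1$, $g_1=0$, and
$$(k-j)\,g_{j+1}=j(2p-1)\,g_j-jp(1-p)\,g_{j-1}\qquad(j\ge1).$$

We claim that $|g_j|\le(8j/k)^{j/2}$. This holds for $j=0,1$, and it follows from $|g_j|\le2^j$ when $j\ge k/2$. For the remaining indices, suppose that $2\le j+1<k/2$, and put $\beta=(8(j+1)/k)^{1/2}<2$. Then $j/(k-j)\le\beta^2/4$, so by induction
$$|g_{j+1}|\le\frac{\beta^2}{4}\Big(\beta^j+\frac{\beta^{j-1}}4\Big)\le\beta^{j+1}.$$

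Finally, $j!\ge j^{j/2}$ and $8t^2/k\le1/4$ give
$$\sum_{j\ge2}\frac{|g_j|t^j}{j!}\le\sum_{j\ge2}\Big(\frac{8t^2}k\Big)^{j/2}\le\frac{16t^2}k\le\frac{32t^2}{k+1}.\qquad\square$$

*Proof of Theorem 2.* Fix $k\in K$ and let $r=k\wedge d$. By (A1) and (3), we have $\Phi_\sigma(r)\le2$ and $w_a\le(r_a+1)\sigma$ for every $a$. Using $j!\ge(j/e)^j$,
$$\mathrm{tail}_{r_a}(w_a/b)\le\sum_{j>r_a}\Big(\frac e{60}\Big)^j\Big(\frac{w_a}{(r_a+1)\sigma}\Big)^j\le\frac{c_a(r_a)}{20}.\tag{4}$$

We first show that $q$ is a density. Let $\hat\mu_a=T_a/k_a$, or $0$ if $k_a=0$. Put $\hat\psi=\sum_aw_a\hat\mu_a$ and $G_a(x)=e^{-\hat\mu_ax}U_a(x)$. By (1),
$$q(z)=\Big(\prod_aG_a(w_ax)\Big)[\rho_b](z-\hat\psi).$$
Since $\sigma\ge V$, Lemma 2(b) applies with $t=w_a/b$. Together with (4), it gives
$$\sum_a\|G_a(w_ax)-1\|_{1/b}\le\frac{32}{120^2}+\frac2{20}<0.11 .$$
Hence, by (1) and (2),
$$\tfrac78\,\rho_b(z-\hat\psi)\le q(z)\le\tfrac98\,\rho_b(z-\hat\psi).\tag{5}$$
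Also $\int q=\prod_aU_a(0)=1$, so $q$ is a probability density.

We now prove privacy. Fix $\theta$ with $P(s_k\mid\theta)>0$. Given $s_k$, the $T_a$ are independent $\mathrm{Bin}(k_a,\mu_a)$ variables, and $\mathbb E[(T_a)_j/(k_a)_j]=\mu_a^j$ for $j\le k_a$. The conditional density of the output is therefore
$$p_k(z)=\mathbb E[q(z)\mid s_k,\theta]=H_r[\rho_b](z-\psi),\qquad H_r(x)=\prod_aE_{\mu_a,r_a}(w_ax).$$
Lemma 2(a), (2) and (4) give $\|H_r-1\|_{1/b}\le e^{0.1}-1$, so
$$(2-e^{0.1})\,\rho_b(z-\psi)\le p_k(z)\le e^{0.1}\rho_b(z-\psi).\tag{6}$$

Next we compare $H_r$ with $H_d$, which does not depend on $k$. In both products, the $a$th factor has norm at most $1+c_a(r_a)/20$. The two factors differ only if $k_a<d_a$, and then by at most $c_a(k_a)/20$ in norm. Replacing the factors one at a time and using (A2),
$$\|H_r-H_d\|_{1/b}\le e^{0.1}\sum_{a:\,k_a<d_a}\frac{c_a(k_a)}{20}\le\frac{e^{0.1}}{5L}.$$
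The same bounds hold for any other secret $s_{k'}$ of positive probability. By (1) and (6), for every $z$,
$$\frac{p_k(z)}{p_{k'}(z)}\le1+\frac{2e^{0.1}}{5(2-e^{0.1})L}\le1+\frac1L\le1+\epsilon+\delta.\tag{7}$$
Since $(1+\epsilon+\delta)P\le e^\epsilon P+\delta$ for every $P\in[0,1]$, the theorem follows. $\square$

Accuracy follows immediately from (6).

**Theorem 3.** *Conditioned on any secret and under any $\theta\in\Theta$, Algorithm 1 has mean squared error at most $e^{0.1}(120\sigma)^2\int z^2\rho(z)\,dz=O(\sigma^2)$.*

Inequality (7) is preserved under mixtures, so the mechanism also protects every coarser secret $\{N\in K'\}$ with $K'\subseteq K$. The density $q$ is a linear combination of $\rho_b$ and its first $n$ derivatives. By (5), rejection sampling from $\rho_b(\cdot-\hat\psi)$ needs $9/8$ proposals on average. Thus Algorithm 1 takes an expected number of real operations polynomial in $n$ and $m$, apart from testing membership in $K$.

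### 4.2 Calibrating the mechanism

Algorithm 2 finds an admissible pair greedily. It does not look at the data.

> **Algorithm 2:** Calibration$(w,K,L)$.
>
> 1. Set $\sigma=\max\{V,\Lambda_1\}$.
> 2. Set $d$ to any element of $K$. While some $k\in K$ violates (A2), set $d=d\wedge k$.
> 3. If $\Phi_\sigma(d)\le1$, return $(\sigma,d)$. Otherwise double $\sigma$ and go to step 2.

**Lemma 3.** *Algorithm 2 returns an admissible pair with $\sigma\le2\max\{V,\Lambda_L\}$.*

*Proof.* Once $k$ has been used in an update, $d\le k$ for the rest of the loop, so the loop ends within $|K|$ updates. Any returned pair is admissible by construction. It remains to show that the algorithm returns as soon as $\sigma\ge\Lambda_L$. This is immediate for $L=\infty$, so let $L$ be finite.

For $k\in K$ we have $w_a\le(k_a+1)\sigma$. Hence, for $j\ge k_a$,
$$c_a(j+1)=c_a(j)\cdot\frac{w_a}{(j+2)\sigma}\Big(\frac{j+1}{j+2}\Big)^{j+1}\le\frac{c_a(j)}2 .$$
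An update therefore increases $\Phi_\sigma(d)$ by
$$\sum_{a:\,k_a<d_a}\big(c_a(k_a)-c_a(d_a)\big)\ge\frac12\sum_{a:\,k_a<d_a}c_a(k_a)>\frac2L .$$
After $L$ updates we would have $\Phi_\sigma(d)>2$. But $d$ would be a minimum of $L+1$ elements of $K$, so (3) would give $\Phi_\sigma(d)\le2$. Thus there are at most $L-1$ updates. The final $d$ is a minimum of at most $L$ elements of $K$, and $\Phi_\sigma(d)\le1$. $\square$

Theorems 2 and 3 and Lemma 3 prove the upper bound in Theorem 1. Since $\Lambda_L\le\sum_aw_a\le V\sqrt{n+m}$, there are $O(\log(n+m))$ doublings. Calibration is therefore efficient whenever $K$ is given as a list.

## 5 The Lower Bound for Dataset Attribute Privacy

If a mechanism is accurate, the characteristic function of its output is close to $e^{it\psi}=\prod_ae^{itw_a\mu_a}$. For binary values, that characteristic function is a polynomial of degree at most $k_a$ in $\mu_a$ under the secret $s_k$. Privacy forces the polynomials for different secrets to be close to one another. We first show that the resulting one-variable approximation errors must add up, and then apply this to mechanisms.

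### 5.1 A direct-sum inequality

**Lemma 4.** *Let $J=(J_1,\dots,J_m)$ have independent, finitely supported coordinates. Let $\xi_a$ be a complex function of $J_a$ with $|\xi_a|\le1$ and $\mathbb E\xi_a=\gamma_a\ge0$, where $\sum_a\gamma_a=1$. Let $l:[m]\to[M]$ be any map, and let $H_1,\dots,H_M$ be complex functions of $J$ such that*
$$\mathbb E\big[\xi_aH_{l(a)}\ \big|\ (J_{a'})_{a'\ne a}\big]=0\qquad\text{for every }a.\tag{8}$$
*Then, with $\|\cdot\|_\infty$ denoting the maximum modulus over values of $J$,*
$$\|H_1-1\|_\infty+\sum_{j=2}^M\|H_j-H_1\|_\infty\ge\frac1{4e}.$$

*Proof.* For $z\in\mathbb C^M$ with all $|z_j|\le1$, consider the Riesz product
$$\Pi(z)=\prod_a\big(1+\operatorname{Re}(\bar z_{l(a)}\xi_a)\big).$$
It is nonnegative, and $\mathbb E\,\Pi(z)=\prod_a(1+\gamma_a\operatorname{Re}z_{l(a)})\le e$. For a function $G$ of $J$, let $f_G(z)=\mathbb E[G\,\Pi(z)]$. This is a polynomial in $z$ and $\bar z$, and $|f_G(z)|\le e\|G\|_\infty$ on this polydisc.

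Write $\bar\partial_j=\partial/\partial\bar z_j$. Then
$$\bar\partial_j\Pi=\sum_{a:\,l(a)=j}\frac{\xi_a}2\prod_{a'\ne a}\big(1+\operatorname{Re}(\bar z_{l(a')}\xi_{a'})\big),\tag{9}$$
so (8) implies that $\bar\partial_jf_{H_j}=0$.

Let $\zeta_0,\dots,\zeta_M$ be independent and uniform on the disc $\{|\zeta|\le1/2\}$. Put $Z_j=\zeta_0+\zeta_j$, and define the linear functionals
$$I_j(G)=\mathbb E\big[(\bar\partial_jf_G)(Z)\big].$$
Green's theorem shows that, for any smooth $\varphi:\mathbb C\to\mathbb C$,
$$\big|\mathbb E\,\bar\partial\varphi(\zeta_0)\big|=\Big|\frac4\pi\cdot\frac1{2i}\oint_{|\zeta|=1/2}\varphi(\zeta)\,d\zeta\Big|\le2\max_{|\zeta|=1/2}|\varphi(\zeta)| .$$
We apply this to $f_G(Z)$ as a function of $\zeta_j$, with the other variables fixed. We also apply it to $f_G(Z)$ as a function of $\zeta_0$, where the derivative is $\sum_j\bar\partial_jf_G$. This gives
$$|I_j(G)|\le2e\|G\|_\infty\qquad\text{and}\qquad\Big|\sum_jI_j(G)\Big|\le2e\|G\|_\infty.\tag{10}$$

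On the other hand, (9) gives
$$\sum_jI_j(1)=\sum_a\frac{\gamma_a}2\,\mathbb E\prod_{a'\ne a}\big(1+\gamma_{a'}\operatorname{Re}Z_{l(a')}\big)\ge\frac12 .$$
Indeed, each product is a polynomial with constant term $1$ and nonnegative coefficients in $\operatorname{Re}\zeta_0,\dots,\operatorname{Re}\zeta_M$. These variables are independent and symmetric, so all their mixed moments are nonnegative.

Since $I_j(H_j)=0$, we conclude that
$$\frac12\le\Big|\sum_jI_j(1-H_1)\Big|+\sum_j|I_j(H_1-H_j)|,$$
and (10) completes the proof. $\square$

### 5.2 Application to private mechanisms

**Theorem 4.** *If a mechanism is $(\epsilon,\delta)$-dataset attribute private for $K$ and has worst-case root mean squared error $R$, then*
$$R\ge\max\{V/\sqrt8,\ \Lambda_L/3050\}.$$

*Proof.* We use only distributions $\theta_\mu$ under which $A$ is uniform and $Y$ given $A=a$ is Bernoulli$(\mu_a)$.

The first bound does not need privacy. Fix $k\in K$, and draw the $\mu_a$ independently from $\mathrm{Beta}(\sqrt{k_a}/2,\sqrt{k_a}/2)$, or uniformly from $\{0,1\}$ if $k_a=0$. The Bayes risk under squared loss for estimating $\mu_a$ from $k_a$ samples is $1/(4(1+\sqrt{k_a})^2)$ [HL50], which is at least $1/(8(k_a+1))$. The posterior is a product measure, so $R^2\ge\sum_aw_a^2/(8(k_a+1))$.

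For the second bound, let $\tau=\epsilon+\delta$ and $M=\min\{m,\lceil1/(50\tau)\rceil\}$, with $M=m$ if $\tau=0$. Then $(M-1)\tau\le1/50$, and $\Lambda_L\le50\Lambda_M$ by (3). Set $\sigma=\Lambda_M$ and $t=\pi/\sigma$. Choose $k^1,\dots,k^M\in K$ whose minimum $d$ satisfies $\Phi_\sigma(d)=1$. For each $a$, choose $l(a)$ with $k_a^{l(a)}=d_a$.

Let $v_a=w_a/((d_a+1)\sigma)$, which lies in $[0,1]$. Define
$$\eta_a=\frac{2\arcsin v_a}{tw_a}\le\frac{\pi v_a}{tw_a}=\frac1{d_a+1},$$
taking $\eta_a=0$ if $w_a=0$. Draw independent $J_a\sim\mathrm{Bin}(d_a+1,1/2)$, and set $\mu_a=\eta_aJ_a\in[0,1]$. Then
$$\big|\mathbb E\,(-1)^{J_a}e^{itw_a\mu_a}\big|=\Big|\frac{1-e^{itw_a\eta_a}}2\Big|^{d_a+1}=v_a^{d_a+1}=c_a(d_a).$$
Let $\xi_a$ be $(-1)^{J_a}e^{itw_a\mu_a}$ times a constant of modulus one, chosen so that $\mathbb E\xi_a=c_a(d_a)$. These expectations sum to $\Phi_\sigma(d)=1$.

For $j\in[M]$, define a function of $J$ by
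$$H_j=e^{-it\psi}\,\mathbb E\big[e^{it\mathcal M(X)}\mid s_{k^j},\theta_\mu\big].$$
Given $s_{k^j}$, the probability of each dataset is a polynomial in $\mu$ of degree at most $k^j_a$ in $\mu_a$. The expectation in this display is therefore such a polynomial too. With the other coordinates of $J$ fixed, $\xi_aH_{l(a)}$ equals $(-1)^{J_a}$ times a polynomial in $J_a$ of degree at most $d_a$. Its mean is a multiple of the $(d_a+1)$st finite difference of that polynomial, which is zero. Thus (8) holds.

Accuracy gives $\|H_1-1\|_\infty\le tR$, since $|e^{iy}-1|\le|y|$. Privacy gives $\|H_j-H_1\|_\infty\le2\tau$, by the total variation bound. Lemma 4 now yields
$$\frac{\pi R}{\sigma}+\frac1{25}\ge\frac1{4e}.$$
Hence $R\ge\sigma/61\ge\Lambda_L/3050$. $\square$

This completes the proof of Theorem 1.

## 6 The Cost of Attribute Privacy

Our first consequence expresses every privacy level in terms of perfect privacy.

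**Corollary 1.** $R_{\epsilon,\delta}(K)\asymp\max\{R_{0,0}(K'):\ \emptyset\ne K'\subseteq K,\ |K'|\le L\}$.

*Proof.* Over these subsets, the largest value of $V$ is its value for $K$, and the largest value of $\Lambda_\infty$ is the value of $\Lambda_L$ for $K$. Apply Theorem 1 to both sides. $\square$

The second determines the worst-case cost of privacy from the size of the smallest group.

**Corollary 2.** *Let $\ell=\min\{m,L\}$ and let $D\ge0$ be an integer. If all entries of all $k\in K$ are at least $D$, then*
$$\frac{R_{\epsilon,\delta}(K)}{R_{0,1}(K)}=O\Big(1+\frac{\ell^{1/(D+1)}}{\sqrt{D+1}}\Big).$$
*For every $m\ge2$ and $D$, there are $n$, $K$ and $w$ for which this is tight for all $\epsilon,\delta$.*

*Proof.* Theorem 1 gives $R_{0,1}\asymp V+\Lambda_1$. For $D=0$, the upper bound follows from $\Lambda_L\le\ell\Lambda_1$. For $D\ge1$, set $\sigma=V\ell^{1/(D+1)}/\sqrt{D+1}$. Given $k\in K$, the numbers $y_a=w_a/(V\sqrt{k_a+1})$ satisfy $\sum_ay_a^2\le1$, and
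$$c_a(k_a)\le\big(y_a\ell^{-1/(D+1)}\big)^{k_a+1}\le y_a^2/\ell .$$
So $\Phi_\sigma(k)\le1/\ell$, and (3) gives $\Lambda_L=\Lambda_\ell\le\sigma$.

For tightness, let $w_a=1/m$. Let $K$ consist of the $m$ histograms in which one group has $D$ records and every other group has $m(D+1)$. Then
$$\frac1{m\sqrt{D+1}}\le V\le\frac{\sqrt2}{m\sqrt{D+1}} .$$
Moreover, $\Lambda_1\le2V$. For $D\ge1$, this follows from the bound above with $\ell=1$. For $D=0$, the empty group contributes at most $1/2$ to $\Phi_{2V}(k)$, and the other groups contribute at most $1/4$ in total. Finally, the minimum of $\ell$ distinct elements of $K$ has $\ell$ entries equal to $D$, so $\Lambda_L\ge\ell^{1/(D+1)}/(m(D+1))$. The claim follows from Theorem 1 and $R_{\epsilon,\delta}\ge R_{0,1}$. $\square$

For perfect privacy we have $\ell=m$. Suppose $D\sim\kappa\log m/\log\log m$ as $m\to\infty$. Then the worst-case ratio is bounded when $\kappa>2$ and unbounded when $\kappa<2$.

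**Example 1** (Hiding the smallest market). In the tight instance of Corollary 2, a company wishes to hide which of its $m$ markets has only $D$ customers. Let $D\ge1$ be constant, so that $n=\Theta(m^2)$, and let $\delta=0$ and $\epsilon\le1$.

Undersampling keeps $mD$ records and has error $\Theta(m^{-1/2})$. The Wasserstein Mechanism, applied to the average of the groups' sample means, adds Laplace noise of scale $W/\epsilon$. Here $W$ is the largest $\infty$-Wasserstein distance between the laws of this query under two secrets. To bound $W$, let $Y$ be a fair bit in group 1 and zero elsewhere. If group 1 is small, the query is a multiple of $1/(mD)$. Otherwise, its support contains every multiple of $1/(m^2(D+1))$ in $[0,1/m]$. Hence $W\ge1/(4mD)$. Table 1 compares the resulting errors.

| Method | Root mean squared error |
|---|---|
| No privacy | $\Theta(n^{-1/2})$ |
| Wasserstein Mechanism | $\Omega(n^{-1/2}/\epsilon)$ |
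| Undersampling | $\Theta(n^{-1/4})$ |
| Taylor Mechanism (optimal) | $\Theta\big(n^{-1/2}\min\{1/\epsilon,\sqrt n\}^{1/(D+1)}\big)$ |

*Table 1: Worst-case error when the identity of the smallest group is secret.*

At $\epsilon=0$, undersampling is optimal for $D=1$. For $D=2$ the optimal error is already $\Theta(n^{-1/3})$, and for $D=3$ it is $\Theta(n^{-3/8})$.

**Example 2** (Releasing the sample average). Suppose that, as in Example 2 of [ZOC22], the owner wishes to release a statistic of the dataset itself, namely $F(X)=\frac1n\sum_jY^j$. Define $R^F$ like $R_{\epsilon,\delta}(K)$, with $F(X)$ in place of $\psi$. Let $\Delta$ be the $\ell_1$ diameter of $K$, and take $w=k^0/n$ for any fixed $k^0\in K$. If $\epsilon+\delta\le1/2$, then
$$R^F+n^{-1/2}\ \asymp\ n^{-1/2}+\frac\Delta n+\Lambda_L.\tag{11}$$
This determines $R^F$ whenever it exceeds the sampling error.

To prove (11), note that under any secret the root mean square of $F(X)-\psi$ is at most $n^{-1/2}+\Delta/n$. So $R^F$ and $R_{\epsilon,\delta}(K)$ differ by at most this amount. Writing $k^0=k+(k^0-k)$ and using the triangle inequality also gives $V\le n^{-1/2}+\Delta/n$. By Theorem 1, it remains to show that $R^F\ge\Delta/(8n)$.

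Take $k,k'\in K$ at distance $\Delta$, let $A$ be uniform, and let $Y=\mathbf 1[k_A>k'_A]$. Under $s_k$ and $s_{k'}$, the query equals two constants that differ by $\Delta/(2n)$. The two output laws are within total variation distance $1/2$. Thus, under one of the two secrets, the error is at least $\Delta/(4n)$ with probability at least $1/4$, as required.

The same distribution forces the Wasserstein Mechanism to use noise of scale at least $\Delta/(2n\epsilon)$. By (11) and the proof of Corollary 2, error $O(n^{-1/2}+\Delta/n)$ is achievable even at $\epsilon=\delta=0$ once every group has at least $\max\{1,\log m\}$ records.

## A Additional Preliminaries

*Proof of Lemma 1.* Let $\operatorname{sinc}z=\sin(z)/z=\int_0^1\cos(zu)\,du$. Differentiating under the integral and integrating by parts once shows that, for every $j\ge0$,
$$|\operatorname{sinc}^{(j)}(z)|\le\min\Big\{1,\frac2{|z|}\Big\}\le\frac4{2+|z|}.$$
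Put $f(z)=\operatorname{sinc}^4(z-\pi/4)+\operatorname{sinc}^4(z+\pi/4)$. Since $|z\pm\pi/4|\ge|z|-1$, the Leibniz rule gives
$$|f^{(j)}(z)|\le2\cdot4^{j+4}(1+|z|)^{-4}.$$
Since $\sin^4y+\cos^4y\ge1/2$ and $|z\pm\pi/4|\le1+|z|$, we also have $f(z)\ge\frac12(1+|z|)^{-4}$. Hence $|f^{(j)}|\le4^{j+5}f\le4^{6j}f$ for all $j\ge1$. The density $\rho(z)$ proportional to $f(z/4^6)$ has all the stated properties. $\square$
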